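# On the Size of LMI Conditions for $\mathcal D$-Stability of Polynomial Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Henrion, Bachelier and Šebek decide whether the zeros of a polynomial matrix lie in a region of order $k$ with an LMI of size linear in $k$. For matrices with non-singular leading coefficient, we construct an equivalent LMI of the same form in which $k$ is replaced by $O(k^{3/4})$. This factor drops to $O(k^{1/4})$ for a union or an intersection of $k$ disks, to $O(k^{1/2})$ for a polynomial inequality of degree $k$, and to $k^{1/2+o(1)}$ for an LMI region of order $k$. For matrices of fixed dimension and degree, the last three exponents are optimal in the worst case among all LMIs whose data are at most quadratic in the matrix coefficients. For general regions of order $k$, the lower bound is of order $k^{1/2}$.

**Keywords:** Polynomial Matrix, $\mathcal D$-stability, LMI, Lower Bounds.

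## 1 Introduction

Specifications on a linear system are often expressed by confining the zeros of a polynomial matrix to a region $\mathcal D$ of the complex plane. Henrion, Bachelier and Šebek [11] turned this requirement into an LMI whenever the complement of $\mathcal D$ is given by a quadratic matrix inequality, whose size $k$ is the order of the region. The coefficients of the polynomial matrix enter their LMI only quadratically, and only in the constant term. Each disk added to the region costs one more Lyapunov matrix. Intersections of regions, and conic sectors in particular, were left open.

This paper asks how small such an LMI can be. Earlier work offers two routes.

- Generalized Lyapunov conditions. Those for LMI regions [6] and for unions or intersections [2] also grow linearly with the description of the region. The condition of Gutman and Jury [9] has a single Lyapunov matrix, but its degree in the system matrix grows with the region.
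- Lifts of convex sets. A regular $k$-gon is the projection of a polytope with $O(\log k)$ facets [4]. The bound is $O(k^{1/2})$ for polygons inscribed in a circle [13] and $O(k^{2/3})$ for all convex polygons [20]. A semidefinite lift of a generic $k$-gon has size at least $(2k)^{1/4}$ [8].

We add auxiliary variables to the description used in [11]. The stability condition remains exact provided that the description is correct at the points $(s,ss^\star)$ of a paraboloid. No convex set has to be represented exactly, and on the paraboloid an LMI can carry out a computation. The resulting worst-case sizes are as follows, up to factors independent of the region.

| Region | Upper bound | Lower bound |
|---|---|---|
| Union or intersection of $k$ disks, disk exteriors and half-planes | $k^{1/4}$ | $k^{1/4}$ |
| Polygonal region with $k$ sides, convex or not | $k^{1/4}$ | $k^{1/4}$ |
| Union of $\ell\le k$ regions given by pairwise coprime polynomials of degree $k$ | $\ell^{1/4}k^{1/2}$ | $\ell^{1/4}k^{1/2}$ |
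| LMI region of order $k$, complex coefficients allowed | $k^{1/2+o(1)}$ | $k^{1/2}$ |
| Any region of order $k$ in the sense of [11] | $k^{3/4}$ | $k^{1/2}$ |

The upper bounds assume a non-singular leading coefficient, or a region with bounded complement. The lower bounds hold for every LMI with quadratic data. Only size is studied, not conditioning or running time.

Several ingredients are borrowed. Circuits have been simulated by semidefinite programs in [21] and by linear programs in [1]. Storing a vector in a square block is a known device for lifting the Euclidean ball; see [14] on that problem. We also use the polynomial evaluation scheme of [16], the graphs of [19], random parity checks as in [18], and the search structure of [12]. The lower bounds adapt the transcendence argument of [7, 8].

Section 2 states the problem and Section 3 introduces the regions. The bounds are proved in Section 4 and illustrated in Section 5. One geometric proof is deferred to the Appendix.

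**Notations:** We write $s=x+jy$. The star denotes transpose conjugation, $\|U\|$ is the spectral norm and $\|U\|_F$ the Frobenius norm. The complement of $\mathcal D$ is $\mathcal D^C$. Constants in $O(\cdot)$ are absolute, and $k\ge2$. Standard facts on semialgebraic sets are taken from [5].

## 2 Problem Statement

Let $A(s)=A_0+A_1s+\dots+A_ds^d$ be a non-singular complex $n\times n$ polynomial matrix with $d\ge1$. It is $\mathcal D$-stable if all the roots of $\det A(s)$ lie in $\mathcal D$. Put $r=dn$ and $\mathcal A=[A_0\ \cdots\ A_d]$.

For given $n$, $d$ and $\mathcal D$, a *quadratic test of size $\sigma$* is a Hermitian $\sigma\times\sigma$ LMI

$$L_0(\mathcal A)+\sum_i w_iL_i(\mathcal A)\succ0 \tag{1}$$

in any number of real variables, with two properties. Its entries are polynomials of degree at most two in the real and imaginary parts of $\mathcal A$. When $A_d$ is non-singular, it is feasible exactly when $A(s)$ is $\mathcal D$-stable. Some diagonal blocks may be non-strict. We seek the least possible $\sigma$.

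## 3 Stability Regions

### 3.1 Standard Regions

A *region of order $k$* has complement $\{s:M(s)\succeq0\}$, where

$$M(s)=B^{00}+B^{10}s+B^{01}s^\star+B^{11}ss^\star \tag{2}$$

is Hermitian of size $k$. In [11] the block matrix $[B^{gh}]$ is also required to be non-singular with a negative eigenvalue. Our upper bounds do not need this. Disks, disk exteriors and half-planes are first order regions.

An *$\Omega$-region of degree $k$* is a set $\{f(x,y)<0\}$, where $f$ is a real polynomial of total degree at most $k$. An *LMI region of order $k$* is a set $\{M(s)\prec0\}$ with $B^{11}=0$ and complex coefficients allowed. A *polygonal region with $k$ sides* is an open set whose boundary consists of at most $k$ segments or half-lines meeting only at endpoints.

### 3.2 Lifted Descriptions

A *lifted description of order $\kappa$* is an identity

$$\mathcal D^C=\Big\{s:\ M(s)+\sum_i w_iC_i\succeq0\ \text{ for some real vector }w\Big\}, \tag{3}$$

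where $M(s)$ has the form (2), the $C_i$ are constant and Hermitian, and all matrices have size $\kappa$. The description must be *proper*: the real span of the $C_i$ contains no non-zero positive semidefinite matrix. The least order of such a description is denoted by $\kappa(\mathcal D)$.

### 3.3 Union and Intersection of Regions

**Lemma 1** *Let $\kappa_i=\kappa(\mathcal D_i)$ for $i=1,2$. Then*

$$\kappa(\mathcal D_1\cup\mathcal D_2)\le\kappa_1+\kappa_2,\qquad \kappa(\mathcal D_1\cap\mathcal D_2)\le\kappa_1+\kappa_2+4.$$

**Proof of Lemma 1** For the union, take the direct sum of the two descriptions, with separate variables.

For the intersection, let $Z(s)=[1\ \ s]^\star[1\ \ s]$ and write $M_i(s)=\hat M_i(Z(s))$ with $\hat M_i$ linear. Introduce a Hermitian $2\times2$ variable $Z_1$ and impose

$$0\preceq Z_1\preceq Z(s),\qquad \hat M_1(Z_1)+\sum w_iC_i\succeq0,\qquad \hat M_2(Z(s)-Z_1)+\sum w_i'C_i'\succeq0.$$

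Since $Z(s)$ has rank one, $Z_1=hZ(s)$ with $0\le h\le1$. If $h>0$ then $s\in\mathcal D_1^C$, and if $h<1$ then $s\in\mathcal D_2^C$. Conversely, $h=1$, $w'=0$ gives a solution on $\mathcal D_1^C$, and $h=0$, $w=0$ gives one on $\mathcal D_2^C$. Replacing $Z(s)$ by zero forces $Z_1=0$, so properness is inherited. □

## 4 LMI Formulation of the Problem

Section 4.1 converts a lifted description into a stability test. Sections 4.2 to 4.4 provide the tools for building small descriptions. The upper and lower bounds follow in Sections 4.5 and 4.6.

### 4.1 Stability Condition

Let $P=[P_{gh}]$ be Hermitian, with $\kappa\times\kappa$ blocks of size $r$. For a $\kappa\times\kappa$ matrix $C$, put $\langle C,P\rangle=\sum_{g,h}C_{hg}P_{gh}$. With the $r\times(r+n)$ matrices $\mathcal Q=[I_r\ \ 0]$ and $\mathcal P=[0\ \ I_r]$, define

$$F(P)=\mathcal Q^\star\langle B^{00},P\rangle\mathcal Q+\mathcal Q^\star\langle B^{10},P\rangle\mathcal P+\mathcal P^\star\langle B^{01},P\rangle\mathcal Q+\mathcal P^\star\langle B^{11},P\rangle\mathcal P.$$

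The next statement extends the dual condition of [11]. Each auxiliary variable becomes a linear restriction on $P$.

**Lemma 2** *Let $\mathcal D$ have the lifted description (3). Assume that $A_d$ is non-singular, or that (3) contains a scalar diagonal block $R^2-ss^\star$. Then $A(s)$ is $\mathcal D$-stable if and only if some $P$ satisfies*

$$\mathcal A^\star\mathcal A\succ F(P),\qquad P\succ0,\qquad \langle C_i,P\rangle=0\ \text{ for all }i. \tag{4}$$

**Proof of Lemma 2** Call a matrix $Y$ admissible if $Y\succ0$ and $\operatorname{Trace}C_iY=0$ for all $i$. By properness, admissible matrices exist, and the sum of the semidefinite cone and the span of the $C_i$ is closed. Separation then shows that $z\in\mathcal D$ if and only if $\operatorname{Trace}M(z)Y<0$ for some admissible $Y$.

Suppose that (4) holds and that $A(z)v=0$ with $v\ne0$. Stack $v,zv,\dots,z^dv$ into a vector $\mathbf v$ and put $q=\mathcal Q\mathbf v$. Then $\mathcal A\mathbf v=0$ and $\mathcal P\mathbf v=zq$. The matrix $Y=[q^\star P_{gh}q]$ is admissible, and

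$$\operatorname{Trace}M(z)Y=\mathbf v^\star F(P)\mathbf v<0.$$

Hence $z\in\mathcal D$.

Conversely, suppose that $A(s)$ is $\mathcal D$-stable. Let the $r$ columns of $\mathcal N$ be a basis of the kernel of $\mathcal A$. The square pencil $\mathcal P\mathcal N-z\mathcal Q\mathcal N$ is singular exactly at the zeros of $A(s)$. Moreover, $\mathcal Q\mathcal N$ is singular only if $A_d$ is.

Choose non-singular $S,T$ such that $S\mathcal Q\mathcal NT$ and $S\mathcal P\mathcal NT$ are upper triangular, with diagonals $\alpha_i$ and $\beta_i$. Diagonal scaling makes the other entries arbitrarily small without changing the diagonals.

If $\alpha_i\neq0$, choose an admissible $Y_i$ with $\operatorname{Trace}M(\beta_i/\alpha_i)Y_i<0$. If $\alpha_i=0$, then $\beta_i\ne0$, and we choose an admissible $Y_i$ with $\operatorname{Trace}B^{11}Y_i<0$. This is done by increasing the diagonal entry that corresponds to $R^2-ss^\star$.

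With $e_i$ the unit vectors, put $P=\sum_iY_i\otimes S^\star e_ie_i^\star S$. This matrix satisfies the last two conditions in (4). As the scaling proceeds, $T^\star\mathcal N^\star F(P)\mathcal NT$ tends to a negative definite diagonal matrix. By Finsler's lemma, a small positive multiple of such a $P$ satisfies (4). □

The equations in (4) have constant coefficients and can be eliminated. Thus (4) is a quadratic test of size $(\kappa+1)r+n$. If $\mathcal D^C$ is bounded, a block $R^2-ss^\star$ can be appended without changing the region.

### 4.2 Evaluating Functions with an LMI

We assemble descriptions in stages. Each stage appends variables and diagonal blocks, and its *cost* is the total size of those blocks. Every variable has an intended value, which is a real function of $s$.

A function is *available* if it is an affine combination, with constant coefficients, of $x$, $y$, $ss^\star$ and the intended values introduced so far. The corresponding expression may be used in later blocks. A function $u$ is *certified* if both $u$ and $u^2$ are available.

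All our stages have two properties.

- **(P1)** If the older variables have their intended values, the intended values of the new variables are the only solution of the new blocks. The one exception occurs at the *ties* defined in Lemma 4, where they are a solution but need not be the only one.
- **(P2)** If the constant terms, $x$, $y$, $ss^\star$ and the older variables are replaced by zero, the new variables must vanish.

Property (P2) gives properness by induction. By (P1), appending $f\ge0$ for an available $f$ describes a subset of $\{f<0\}$ that omits only ties.

Up to $m^2$ linear equations can be imposed at cost $2m$. Arrange their residuals in an $m\times m$ matrix $E$ and require $\begin{bmatrix}0&E\\E^\star&0\end{bmatrix}\succeq0$. Products are obtained as follows.

**Lemma 3** *For real matrices, $\tau=\|U\|_F^2$ and $R>0$, the inequalities*

$$\begin{bmatrix}I&U&V\\U^\star&G&W\\V^\star&W^\star&R^2I\end{bmatrix}\succeq0,\qquad \operatorname{Trace}G\le\tau \tag{5}$$

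*hold if and only if $G=U^\star U$, $W=U^\star V$ and $\|V\|\le R$.*

**Proof of Lemma 3** In the Schur complement of the identity block, $G-U^\star U$ is positive semidefinite with non-positive trace. It therefore vanishes, and so does the adjacent block $W-U^\star V$. What remains is $R^2I-V^\star V\succeq0$. The converse follows from the same Schur complement. □

We use (5) with $U$ and $\tau$ available and with $G,W$ new. The matrix $V$ may be absent. Its entries may be available functions or new variables, provided that their intended values are bounded, and $R$ is then taken large enough. Property (P2) holds because all the diagonal blocks vanish in that situation.

**Lemma 4** *The functions $x$ and $y$ can be certified at cost $O(1)$. If $u,v$ are certified, each of the following can be certified at cost $O(1)$:*

- *an affine combination of $u$ and $v$;*
- *the function $|u|$;*
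- *the quotient $u/v$, provided that $|u|\le c|v|$ everywhere for some constant $c$. We set $0/0=0$ and call the zeros of $v$ ties.*

**Proof of Lemma 4** Lemma 3 with $U=[x\ \ y]$ and $\tau=ss^\star$ gives $x^2$ and $y^2$. With $U=[u\ \ v]$ it gives $uv$, and hence the square of any affine combination.

The conditions $t\ge\pm u$ and $\begin{bmatrix}1&t\\t&u^2\end{bmatrix}\succeq0$ force $t=|u|$.

For the quotient, take $U=[u\ \ v]$ and $V=[h\ \ h']$. The equations $vh=u$ and $vh'=uh$ are linear in the entries of $W$. When $v\neq0$ they force $h=u/v$ and $h'=h^2$. At a tie they admit $h=h'=0$. □

**Lemma 5** *Let $u,v,\omega$ be certified, with $\omega$, $\omega u$ and $\omega v$ bounded. Let $f_1,\dots,f_\ell$ be real polynomials of degree at most $k$, where $\ell\le2k$. Then all the functions $\omega^kf_i(u,v)$, and all $\omega^ku^a$ with $0\le a\le k$, can be made available at cost $O(\ell^{1/4}k^{1/2})$.*

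**Proof of Lemma 5** Put $\alpha=\lceil k/\sqrt\ell\rceil$ and write $f_i=\sum_{a<\alpha}u^af_{ia}$. Here $f_{ia}$ is a linear combination of monomials $u^{\alpha b}v^c$ of degree at most $k-a$. Define

$$h_{i\alpha}=0,\qquad h_{ia}=f_{ia}+uh_{i,a+1},$$

so that $h_{i0}=f_i$. Introduce variables with intended values

$$\omega^a,\ \ \omega^ku^a\quad(a\le k),\qquad \omega^ku^{\alpha b}v^c\quad(\alpha b+c\le k),\qquad \omega^kh_{ia}\quad(a<\alpha).$$

There are $O(k\sqrt\ell)$ of them, and all are bounded. In a suitable order, each is an affine combination of earlier ones and of their products with $\omega$, $u$ or $v$.

Store the variables in an $m\times m$ matrix $V$ with $m=O(\ell^{1/4}k^{1/2})$. Apply Lemma 3 with $U=[\omega I_m\ \ uI_m\ \ vI_m]$. The recurrences become linear equations in $V$ and $W$, and they determine the variables uniquely. The cost is $O(m)$. □

Take $\omega=1$ and apply the lemma to $f$ and $f^2$. A polynomial of degree $k$ in two bounded certified functions is then certified at cost $O(k^{1/2})$. In particular, products cost $O(1)$.

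A polynomial of degree $N$ in $u$ alone has degree $O(\sqrt N)$ in $u$ and $v=u^{\lceil\sqrt N\rceil}$. Therefore

$$\text{a polynomial of degree }N\text{ in one bounded certified function is certified at cost }O(N^{1/4}). \tag{6}$$

From now on, unless stated otherwise, $\omega=1/(1+|x|+|y|)$. It is certified by Lemma 4, without ties.

**Lemma 6** *Let $u_1,\dots,u_N$ and $\sum u_i^2$ be available. Let each $v_i$ be available or a new variable, with bounded intended value. Then all the products $u_iv_i$ can be obtained as entries of $W$ in (5), at cost $\psi(N)=N^{1/2}e^{O(\sqrt{\log 2N})}$.*

**Proof of Lemma 6** By Behrend's theorem [3], $\{1,\dots,m\}$ has a subset $\mathcal S$ with $me^{-O(\sqrt{\log m})}$ elements and no three-term arithmetic progression. Choose $m$ minimal with $m|\mathcal S|\ge N$. Label the indices $i$ by distinct pairs $(a,b)\in\{1,\dots,m\}\times\mathcal S$. Put

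$$U_{a+b,\,a}=u_{ab},\qquad V_{a+b,\,a+2b}=v_{ab},$$

and set all other entries to zero. Both matrices have dimensions $O(m)$, and $\|U\|_F^2=\sum u_i^2$.

A non-zero term of $(U^\star V)_{a,a+2b}$ comes from $b',b''\in\mathcal S$ with $b'+b''=2b$. This forces $b'=b''=b$, so the entry equals $u_{ab}v_{ab}$. □

Suppose that the $u_i$ are bounded, and let $S=\{i_1<i_2<\cdots\}$ be a set of indices. Put $v_i=0$ outside $S$, and impose the linear equations $v_{i_1}=1$ and $v_{i_{a+1}}=u_{i_a}v_{i_a}$. All the *running products* $u_{i_1}\cdots u_{i_a}$ then become available at cost $O(\psi(N))$.

### 4.3 Checking Many Signs

Imposing $\ell$ inequalities one by one costs $\ell$. We check the signs of a few products instead. By [17], $\ell$ polynomials of degree at most $k$ in two variables realize $O(\ell^2k^2)$ sign patterns in $\{-,0,+\}^\ell$.

**Lemma 7** *Let $\mathcal D=\bigcup_{i\le\ell}\{f_i<0\}$, where $\deg f_i\le k$ and $\ell\le2k$. Let $\Lambda\subset\{1,\dots,\ell\}$. Call $s$ good if, for some $\lambda\in\Lambda$, the list $f_1(s),\dots,f_\lambda(s)$ contains a negative number and at most one zero. If all but finitely many points of $\mathcal D$ are good, then*

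$$\kappa(\mathcal D)=O(\ell^{1/4}k^{1/2}+|\Lambda|\log k).$$

**Proof of Lemma 7** For $S\subset\{1,\dots,\ell\}$, let $\Pi_{S,\lambda}$ be the product of $\omega^kf_i$ over $i\in S$ with $i\le\lambda$. It is non-negative on $\mathcal D^C$.

Fix a good point and the corresponding $\lambda$, and choose $S$ uniformly at random. With probability at least $1/4$, it omits the zero and selects an odd number of negative factors. By the bound on sign patterns, there are $O(\log k)$ sets $S$ such that every good point has some $\Pi_{S,\lambda}<0$.

Lemma 5 makes the $\omega^kf_i$ available. A second application, in degree $2k$, gives the sum of their squares. Form the running products for each chosen $S$, and impose $\Pi_{S,\lambda}\ge0$ for $\lambda\in\Lambda$. Since $\psi(\ell)\log k=O(\ell^{1/4}k^{1/2})$, the cost is as stated. There are no ties, so the region obtained lies in $\mathcal D$ and contains every good point.

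Now repeat the construction with the polynomials $f_i+\varepsilon$ and with $\Lambda=\{\ell\}$. For small $\varepsilon>0$, the finitely many remaining points of $\mathcal D$ are good for this family. The second region also lies in $\mathcal D$. Take the union of the two. □

### 4.4 Piecewise Affine Functions

The map $s\mapsto\zeta=(\xi,\eta)=(\omega x,\omega y)$ is a homeomorphism onto the open square $|\xi|+|\eta|<1$. It is projective on each quadrant, and $\omega=1-|\xi|-|\eta|$. Let $\Delta$ be a triangle containing the closed square in its interior.

**Lemma 8** *Let $\phi$ be continuous on $\Delta$ and affine on each triangle of a triangulation with at most $k$ triangles. For any real $\epsilon$, the region*

$$\mathcal D=\{s:\ \epsilon|\zeta|^2+\omega\phi(\zeta)<0\}$$

*satisfies $\kappa(\mathcal D)=O(k^{1/4})$.*

**Proof of Lemma 8** See the Appendix. □

### 4.5 Main Result

**Theorem 1** *The following bounds hold.*

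*(a) A union or an intersection of $k$ first order regions, or a polygonal region with $k$ sides, has $\kappa(\mathcal D)=O(k^{1/4})$.*

*(b) A union of $\ell\le k$ $\Omega$-regions of degree $k$, defined by pairwise coprime polynomials, has $\kappa(\mathcal D)=O(\ell^{1/4}k^{1/2})$.*

*(c) An LMI region of order $k$ has $\kappa(\mathcal D)\le k^{1/2}e^{O(\sqrt{\log k})}$.*

*(d) Every region of order $k$ has $\kappa(\mathcal D)=O(k^{3/4})$.*

*In each case, if $A_d$ is non-singular or $\mathcal D^C$ is bounded, $\mathcal D$-stability is equivalent to an LMI (4) of size $O(\kappa(\mathcal D)dn)$.*

**Proof of Theorem 1** The last assertion follows from Lemma 2. We may assume that $\mathcal D$ is non-empty.

*(a)* Write each first order region as $\{\epsilon ss^\star+ax+by+c<0\}$ with $\epsilon\in\{-1,0,1\}$. By Lemma 1, the three values of $\epsilon$ can be treated separately.

Let $\phi$ be the minimum, for a union, or the maximum, for an intersection, of the functions $a\xi+b\eta+c(1-|\xi|-|\eta|)$. In each quadrant, $\phi$ has at most $k$ affine pieces, with convex domains. By Euler's formula, these domains can be triangulated with $O(k)$ triangles. Lemma 8 applies.

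For a polygonal region, triangulate $\Delta$ with $O(k)$ triangles so that the image of $\mathcal D$ is a union of relatively open simplices. Pass to the barycentric subdivision. Put $\phi=-1$ at the barycenters of those simplices and $\phi=0$ at the other barycenters. Since the image is open, $\phi$ is negative exactly on it. Apply Lemma 8 with $\epsilon=0$.

*(b)* Coprime polynomials have finitely many common zeros. Apply Lemma 7 with $\Lambda=\{\ell\}$.

*(c)* After a translation and a congruence, $\mathcal D=\{H\succ0\}$ with $H=I+xH_1+yH_2$. Expand

$$\det(I+zH)=\sum_{i=0}^k e_i(x,y)z^i=\sum_{a=0}^kp_a(x,y)z^a(1+z)^{k-a},$$

where $p_a$ is homogeneous of degree $a$. Then $\mathcal D=\{e_1>0,\dots,e_k>0\}$.

At a point outside $\mathcal D$, the product $\Pi_S=\prod_{i\in S}\omega^ke_i$ over a random $S$ is non-positive with probability at least $1/2$. Counting sign patterns shows that $\mathcal D$ is an intersection of $O(\log k)$ sets $\{\Pi_S>0\}$.

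Consider the double sector $\Gamma=\{|y|<2|x|\}$, for which $\kappa(\Gamma)=O(1)$. The bounded quotient

$$t=\frac{|y+2x|-|y-2x|}{2|x|}$$

equals $y/x$ on $\Gamma$ and has no ties there. Lemma 5 gives all the powers $t^a$, and hence all $p_a(1,t)$, at cost $O(k^{1/2})$. At the same cost it gives all $\omega^kx^a$, the sum of their squares, and $\omega^{2k}\sum_{i\ge1}e_i^2$.

On $\Gamma$, Lemma 6 now yields $\omega^kx^ap_a(1,t)=\omega^kp_a(x,y)$. Linear combinations give the $\omega^ke_i$, and a running product gives $\Pi_S$. Imposing $\Pi_S\le0$ describes a region that agrees with $\{\Pi_S>0\}$ on $\Gamma$. This uses (P1) only on $\Gamma$, while (P2) does not depend on $s$.

By Lemma 1, $\kappa(\mathcal D\cap\Gamma)=O(\psi(k)\log k)$. Repeat with $x$ and $y$ exchanged. The two pieces and a small disk about the origin cover $\mathcal D$.

*(d)* Write $\det(I+zM(s))=\sum_ie_i(s)z^i$. If $M(s)$ has rank $\rho$, then $e_0=1$, $e_\rho(s)\ne0$, and $e_i(s)=0$ for $i>\rho$. For positive numbers $g_0,\dots,g_{2k}$, define

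$$\det(I+zM(s))\sum_{a=0}^{2k}g_az^a=\sum_{i=0}^{3k}f_i(s)z^i.$$

The $f_i$ have degree at most $2k$ in $(x,y)$, and $f_0>0$. They are all non-negative when $M(s)\succeq0$. Otherwise the left side has a positive root, so $f_i(s)<0$ for some $i\le\rho+2k$. Hence $\mathcal D=\bigcup_{i\ge1}\{f_i<0\}$.

We first control the zeros of the $f_i$. Fix $s$ and regard them as linear forms in $g$. For $i\le\rho+2k$, the form $f_i$ involves only the $g_a$ with $i-\rho\le a\le i$. It does involve $g_i$ if $i\le2k$, and $g_{i-\rho}$ if $i\ge\rho$. In particular it is non-zero. Two such forms, with $i<i'$, are linearly independent:

- if $i'\le2k$, then $g_{i'}$ occurs only in the second;
- if $i\ge\rho$, then $g_{i-\rho}$ occurs only in the first;
- otherwise they involve disjoint sets of variables.

Consider the semialgebraic set of pairs $(s,g)$ at which two of these forms vanish. Its dimension is at most $2+(2k-1)=2k+1$, the dimension of the space of $g$. Its fiber over a generic positive $g$ is therefore finite. Fix such a $g$.

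We next count the ranks attained at infinitely many points. Let $\rho_0$ be the maximal rank of $M(s)$. The polynomial $e_{\rho_0}$ is non-zero and has degree at most $2k$. Being a sum of minors of order $\rho_0$, it vanishes to order at least $c$ wherever the rank is $\rho_0-c$.

Suppose that this rank occurs at infinitely many points, with $c\ge1$. Infinitely many of them lie on a curve $h_c=0$, where $h_c$ is an irreducible factor of $e_{\rho_0}$. By Bézout's theorem, $h_c$ divides every derivative of $e_{\rho_0}$ of order less than $c$. Hence $h_c^c$ divides $e_{\rho_0}$.

Likewise, $h_c$ divides $e_i$ for all $i>\rho_0-c$, so the rank is at most $\rho_0-c$ on the whole curve. Distinct values of $c$ thus give distinct factors. These values sum to at most $2k$, so there are at most $2\sqrt k$ of them.

Let $\Lambda$ consist of the numbers $\rho+2k$ for which rank $\rho$ occurs at infinitely many points. Then $|\Lambda|\le2\sqrt k+1$, and all but finitely many points of $\mathcal D$ are good. Lemma 7, applied to $3k$ polynomials of degree at most $2k$, gives $\kappa(\mathcal D)=O(k^{3/4}+k^{1/2}\log k)$. □

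**Remark 1** The auxiliary variables are essential. Without them, a union of $k$ disks with disjoint closures needs order at least $k$. Indeed, the rank of $M(s)$ cannot be maximal at a boundary point, since $M$ would then remain semidefinite nearby. A non-zero principal minor therefore vanishes on $k$ circles, and its degree is at least $2k$.

### 4.6 Lower Bounds

**Theorem 2** *For every $n,d\ge1$, each class in Theorem 1 contains a region for which every quadratic test has size at least*

$$\begin{cases}(k/6)^{1/4}&\text{in case (a), for each of the three types of region},\\ (\ell k^2/24)^{1/4}&\text{in case (b)},\\ (k^2/24)^{1/4}&\text{in cases (c) and (d)}.\end{cases}$$

**Proof of Theorem 2** Take a test of size $\sigma$ and a point $z_0\in\mathcal D$. Restrict the test to

$$A(s)=(s-z)(s-z_0)^{d-1}I_n,\qquad z=x+jy.$$

The data are now quadratic in $(x,y)$, and the test is feasible exactly when $z\in\mathcal D$.

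Among the $L_i$ with $i\ge1$, keep a basis of their span over $\mathbb R(x,y)$. It has at most $\sigma^2$ elements. Outside a proper algebraic set, the real span of the evaluated matrices is unchanged, and so is feasibility.

The reduced test has at most $6\sigma^2(\sigma^2+1)\le12\sigma^4$ real coefficients. Let $\mathbb F$ be the field they generate. Since $\mathcal D$ is open, $\overline{\mathcal D}$ is the closure of the interior of the set where the reduced test is feasible. Thus $\partial\overline{\mathcal D}$ is definable over $\mathbb F$.

Suppose that this boundary lies on distinct irreducible curves $p_i=0$, with $p_i(0)=1$, and has infinitely many points on each. Then $\prod p_i$ is the only polynomial of its degree that has constant term one and vanishes on the boundary. By the Tarski–Seidenberg theorem, its coefficients are algebraic over $\mathbb F$. The same holds for its normalized factors $p_i$. If the $p_i$ have $N$ algebraically independent coefficients in total, it follows that

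$$N\le12\sigma^4. \tag{7}$$

Start from $\ell$ distinct tangents $1-x\cos\theta_i-y\sin\theta_i$ to the unit circle. Perturb them slightly into polynomials $p_i$ of degree $k$ whose non-constant coefficients are jointly algebraically independent. These polynomials are irreducible and distinct. Each contributes a boundary arc to $\bigcup\{p_i<0\}$ near its point of tangency. Hence $N=\ell k(k+3)/2$, which proves (b).

The same construction with $k$ polynomials of degree one gives $N=2k$. It applies both to $\bigcup\{p_i<0\}$ and to the polygonal region $\bigcap\{p_i>0\}$. This proves (a). For $k$ generic disjoint disks, (7) holds with $N=3k$.

Finally, consider the polynomials $\det(I+xH_1+yH_2)$ with $H_1,H_2$ real symmetric of size $k$. By [10, 15], they contain a non-empty open set of polynomials of degree at most $k$ with constant term one. Choose one whose $N=k(k+3)/2$ other coefficients are algebraically independent. Apply (7) to $\{I+xH_1+yH_2\succ0\}$ for (c), and to its exterior for (d). The exterior also meets the extra requirements of [11], because $B^{11}=0$ and $\det(H_1-jH_2)\ne0$. □

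## 5 Illustration

### 5.1 Conic Sector

Let $\mathcal D=\{|y|<-cx\}$ with $c>0$. This is the region for which [11] found no description. One auxiliary variable is enough:

$$\begin{bmatrix}1&x+jw&0\\x-jw&ss^\star&0\\0&0&cx+w\end{bmatrix}\succeq0.$$

The first block says that $|w|\le|y|$. The inequality is therefore feasible exactly when $cx+|y|\ge0$. The coefficient of $w$ is indefinite, so the description is proper.

By Lemma 2, a matrix $T$ has its eigenvalues in the sector if and only if there are Hermitian $P_1,\dots,P_4$ with

$$\begin{bmatrix}P_1&P_3-jP_4\\P_3+jP_4&P_2\end{bmatrix}\succ0,\qquad P_4\succ0,$$

$$P_1+(P_3+cP_4)T+T^\star(P_3+cP_4)+T^\star P_2T\prec0.$$

For the sector alone, the condition of [6] is smaller. The present one can be combined with non-convex regions through Lemma 1.

### 5.2 A Region with Many Components

The region $\mathcal D=\{|s^k-1|<1/2\}$ has one component around each $k$-th root of unity. Repeated squaring and Lemmas 4 and 5 certify

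$$|(\omega s)^k-\omega^k|^2-\omega^{2k}/4$$

at cost $O(\log k)$. Hence $\kappa(\mathcal D)=O(\log k)$. Structured regions can thus lie far below the worst case of Theorem 2.

## 6 Conclusion

The linear dependence on the order of the region in the condition of [11] can always be replaced by $O(k^{3/4})$. For unions and intersections of disks, for polygonal regions and for $\Omega$-regions, the worst-case size of a quadratic test is determined up to a factor depending only on $n$ and $d$. For LMI regions the exponent is determined.

For general regions of order $k$, the exponent is only located between $1/2$ and $3/4$. We have also not shown that the factor $dn$ must multiply these powers of $k$. Finally, the constructions may have very large coefficients, and they may be more conservative than the original condition when one matrix $P$ must serve an uncertain family.

## Appendix

We prove Lemma 8. Enclose $\Delta$ in a larger triangle, triangulate the gap and extend $\phi$. We may then assume that the only vertices on $\partial\Delta$ are its corners, and that the triangulation $\mathcal T_0$ has $O(k)$ triangles. Let $\mathcal V$ be its vertex set.

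**Step 1. Point location.** By Kirkpatrick's theorem [12], there are triangulations $\mathcal T_0,\mathcal T_1,\dots,\mathcal T_h=\{\Delta\}$ with $|\mathcal T_i|=O(\theta^ik)$, for an absolute constant $\theta<1$. Each triangle of $\mathcal T_{i+1}$ overlaps $O(1)$ triangles of $\mathcal T_i$.

Let $\zeta'\in\Delta$ have certified coordinates. Suppose that the index of a triangle of $\mathcal T_{i+1}$ containing $\zeta'$ is certified. Any table indexed by these triangles is a polynomial in the index, by interpolation. By (6), at cost $O(|\mathcal T_{i+1}|^{1/4})$ we can certify the indices $t_a$ of the overlapping triangles and the coefficients of their barycentric coordinates. Lists are padded to equal length by repetition.

Let $\mu_a$ be the least barycentric coordinate of $\zeta'$ in triangle $t_a$. Minima are expressed through absolute values. Then

$$\chi_a=1-\frac{|\mu_a|-\mu_a}{2|\mu_a|}$$

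is the indicator of $\zeta'\in t_a$. Thus $\sum_at_a\chi_a\prod_{b<a}(1-\chi_b)$ is the index of a triangle of $\mathcal T_i$ containing $\zeta'$.

The costs of the successive levels are bounded by a geometric series with sum $O(k^{1/4})$. Ties occur only when $\zeta'$ lies on one of a fixed finite family $\mathcal L$ of lines.

**Step 2. Evaluation from a nearby triangle.** Let $t\in\mathcal T_0$ have barycentric coordinates $\beta_1,\beta_2,\beta_3$, and let $\phi_t$ be the affine piece of $\phi$ on $t$. By continuity, the piece across the edge $\beta_a=0$ is $\phi_t+c_a\beta_a$ for some $c_a$. Put $c_a=0$ for an edge on $\partial\Delta$. We claim that, for some $0<\gamma<1$,

$$\phi(\zeta)=\phi_t(\zeta)+\sum_ac_a\min(\beta_a(\zeta),0) \tag{8}$$

whenever $\zeta\in\Delta$ and $\operatorname{dist}(\zeta,t)\le\gamma\operatorname{dist}(\zeta,\mathcal V)$.

This is clear for $\zeta\in t$. Otherwise the point of $t$ nearest to $\zeta$ is not a vertex, so it is interior to an edge. Then $\zeta$ lies in the isosceles triangle erected outward on that edge with base angles $\arcsin\gamma$. For small $\gamma$, this triangle lies in the neighbor of $t$, and the other two barycentric coordinates are non-negative on it. This proves (8).

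Given the index of $t$, the right side of (8) is certified at cost $O(k^{1/4})$.

**Step 3. The vertices.** Choose affine coordinates $(u,v)$ for $\zeta$ such that $u$ is injective on $\mathcal V$. Let $g_1(u)$ be the monic polynomial whose roots are the values of $u$ on $\mathcal V$, all simple. Let $g_2(u)$ and $g_3(u)$ interpolate $v$ and $\phi$ on $\mathcal V$. Put

$$\delta=|g_1(u)|+|v-g_2(u)|.$$

The map $(g_1(u),v-g_2(u))$ vanishes exactly on $\mathcal V$, with non-singular Jacobian there. Hence, on $\Delta$, the function $\delta$ lies between two positive multiples of $\operatorname{dist}(\zeta,\mathcal V)$.

The function $\phi-g_3(u)$ is Lipschitz and vanishes on $\mathcal V$. For large $c$, the function $\phi_0=g_3(u)+c\delta$ therefore satisfies $\phi_0\ge\phi$, with equality on $\mathcal V$. By (6), both $\delta$ and $\phi_0$ are certified at cost $O(k^{1/4})$, without ties.

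**Step 4. Avoiding ties.** Choose small vectors $b_1,\dots,b_4\in\mathbb R^2$. For each $i$, in a separate LMI, locate $\zeta+\delta b_i$ by Step 1 and evaluate (8) at $\zeta$. If the $b_i$ are small enough, the shifted points lie in $\Delta$ and (8) is valid. We obtain four certified functions $\phi_1,\dots,\phi_4$, all equal to $\phi$.

Suppose that $\delta>0$ and that all four LMIs have a tie. Then there are lines $\nu_i\cdot\zeta'=c_i$ in $\mathcal L$ such that

$$\nu_i\cdot b_i=(c_i-\nu_i\cdot\zeta)/\delta,\qquad i=1,\dots,4.$$

For fixed lines, the vector of right sides lies in a subspace of $\mathbb R^4$ of dimension at most three, independent of $\zeta$ and $\delta$. Thus $(b_1,\dots,b_4)$ lies in one of finitely many proper subspaces of $\mathbb R^8$. Choose it outside their union. Then no $\zeta\notin\mathcal V$ is a tie for all four LMIs.

Append $\epsilon|\zeta|^2+\omega\phi_i\ge0$ to the LMI for $\phi_i$, for $i=0,\dots,4$. Since $\phi_i\ge\phi$, each of the five regions lies in $\mathcal D$. The first contains the points of $\mathcal D$ with $\zeta\in\mathcal V$, and the other four cover the rest. Lemma 1 completes the proof. □

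## References

[1] D. Avis, D. Bremner, H. R. Tiwary and O. Watanabe, "Polynomial Size Linear Programs for Problems in P", *Discrete Applied Mathematics*, Vol. 265, 2019.

[2] O. Bachelier, D. Henrion, B. Pradin and D. Mehdi, "Robust Root-Clustering of a Matrix in Intersections or Unions of Regions", *SIAM Journal on Control and Optimization*, Vol. 43, 2004.

[3] F. A. Behrend, "On Sets of Integers Which Contain No Three Terms in Arithmetical Progression", *Proceedings of the National Academy of Sciences*, Vol. 32, 1946.

[4] A. Ben-Tal and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone", *Mathematics of Operations Research*, Vol. 26, 2001.

[5] J. Bochnak, M. Coste and M.-F. Roy, "Real Algebraic Geometry", *Springer*, 1998.

[6] M. Chilali and P. Gahinet, "$H_\infty$ Design with Pole Placement Constraints: An LMI Approach", *IEEE Transactions on Automatic Control*, Vol. 41, 1996.

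[7] S. Fiorini, T. Rothvoß and H. R. Tiwary, "Extended Formulations for Polygons", *Discrete and Computational Geometry*, Vol. 48, 2012.

[8] J. Gouveia, R. Z. Robinson and R. R. Thomas, "Worst-Case Results for Positive Semidefinite Rank", arXiv:1305.4600.

[9] S. Gutman and E. I. Jury, "A General Theory for Matrix Root Clustering in Subregions of the Complex Plane", *IEEE Transactions on Automatic Control*, Vol. 26, 1981.

[10] J. W. Helton and V. Vinnikov, "Linear Matrix Inequality Representation of Sets", *Communications on Pure and Applied Mathematics*, Vol. 60, 2007.

[11] D. Henrion, O. Bachelier and M. Šebek, "$\mathcal D$-Stability of Polynomial Matrices", *International Journal of Control*, Vol. 74, 2001.

[12] D. Kirkpatrick, "Optimal Search in Planar Subdivisions", *SIAM Journal on Computing*, Vol. 12, 1983.

[13] M. Kwan, L. Sauermann and Y. Zhao, "Extension Complexity of Low-Dimensional Polytopes", arXiv:2006.08836.

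[14] G. Li and K. Shu, "Bounds on the Semidefinite Programming Complexity of the Euclidean Ball", arXiv:2609.21089.

[15] W. Nuij, "A Note on Hyperbolic Polynomials", *Mathematica Scandinavica*, Vol. 23, 1968.

[16] M. S. Paterson and L. J. Stockmeyer, "On the Number of Nonscalar Multiplications Necessary to Evaluate Polynomials", *SIAM Journal on Computing*, Vol. 2, 1973.

[17] R. Pollack and M.-F. Roy, "On the Number of Cells Defined by a Set of Polynomials", *Mathematika*, Vol. 40, 1993.

[18] A. A. Razborov, "Lower Bounds on the Size of Bounded Depth Circuits over a Complete Basis with Logical Addition", *Mathematical Notes*, Vol. 41, 1987.

[19] I. Z. Ruzsa and E. Szemerédi, "Triple Systems with No Six Points Carrying Three Triangles", *Colloquia Mathematica Societatis János Bolyai*, Vol. 18, 1978.

[20] Y. Shitov, "Sublinear Extensions of Polygons", arXiv:1412.0728.

[21] S. P. Tarasov and M. N. Vyalyi, "Semidefinite Programming and Arithmetic Circuit Evaluation", arXiv:cs/0512035.
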